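# A Constant-Factor Approximation for Maximum Likelihood Trees with Gamma-Distributed and Arbitrary Rates across Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard model of sequence evolution is a latent tree model in which every site has its own hidden rate, usually drawn from a gamma distribution. Fitting it by maximum likelihood requires choosing a tree and softly clustering the sites by rate at the same time. To our knowledge, no constant-factor guarantee was known for this problem.

We give a randomized polynomial-time algorithm that approximates the optimal negative log-likelihood within a constant factor on every alignment. It applies to every fixed reversible substitution model with positive rates. The site rates may be gamma distributed, gamma distributed with invariant sites, or drawn from an unrestricted distribution that is fitted along with the tree. For gamma rates we also show that there is no polynomial-time approximation scheme unless P = NP.

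## 1 INTRODUCTION

A phylogeny is a tree-structured graphical model whose leaves are observed and whose internal vertices are hidden. Since Felsenstein (1981), maximum likelihood has been a principal way of learning its structure. Different sites of a sequence evolve at very different speeds. Yang (1993) therefore gave each site a hidden, gamma-distributed rate that multiplies all branch lengths. This model and its variants are now standard.

The known worst-case results on structure learning are mostly negative. For equal rates, Chor and Tuller (2006) and Roch (2006) proved that maximizing the likelihood is NP-hard, and Roch ruled out an approximation scheme. Chor and Tuller asked whether the log-likelihood can be approximated within some constant factor. We answer this question for the models in which rates vary across sites.

Unbounded rate variation changes the combinatorial problem. With equal rates, the price of joining two sequences depends essentially on the *number* of sites at which they differ. With variable rates it depends on *which* sites these are, because a substitution is cheap at a fast site and expensive at a slow one. Which sites are fast depends in turn on the tree.

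**Our contributions.** We:

- characterize the optimal negative log-likelihood, up to constant factors, by a spanning tree problem in which the sites must also be ranked,
- give a constant-factor approximation algorithm for that problem,
- deduce constant-factor approximations for gamma rates, gamma rates with invariant sites, and nonparametric rates,
- show that for gamma rates the factor cannot be made arbitrarily close to one unless P = NP.

## 2 BACKGROUND

**Alignments.** The input consists of sequences $x_1,\dots,x_n\in\Sigma^k$ over a fixed alphabet. Its $s$-th column is $x^s$. For a pair $e=\{u,v\}$, let $A(e)=A(u,v)$ be the set of sites at which $x_u$ and $x_v$ differ, and let $d(e)=|A(e)|$. A site is *variable* if its column is not constant. We write $K$ for the set of variable sites and $k'=|K|$.

**Substitution model.** Fix a reversible rate matrix $Q$ on $\Sigma$ with positive off-diagonal entries. Examples are the Cavender–Farris–Neyman, Jukes–Cantor, HKY and GTR models. A *phylogeny* $\mathcal T$ is a tree with leaf set $[n]$, internal vertices of degree three, and edge lengths $t_e\ge0$. We root it at leaf $1$. At rate $\rho$, edge $e$ has transition matrix $e^{\rho t_eQ}$. Let $P_\rho(y)$ be the probability that the leaves show the column $y$, given the root state $y_1$.

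**Definition 1 (Cost)** *For a phylogeny $\mathcal T$ and a distribution $\nu$ on $[0,\infty)$,*
$$\operatorname{cost}(\mathcal T,\nu)=-\sum_{s=1}^k\ln\int P_\rho(x^s)\,d\nu(\rho).$$

The usual negative log-likelihood adds $-\sum_s\ln\pi(x_1(s))$, where $\pi$ is the stationary distribution. This term is non-negative and does not depend on $(\mathcal T,\nu)$, so our approximation guarantees also hold when it is included. We write $\Gamma_\alpha$ for the gamma distribution with shape $\alpha$ and mean one.

**Conventions.** A spanning tree on $[n]$ with edge lengths becomes a phylogeny after edges of length zero are inserted. Deleting a duplicate sequence does not raise the cost, and it can be reattached at no cost. We therefore assume that the sequences are distinct and $n\ge2$.

The symbol $\log$ has base two. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $Q$ and, for gamma rates, on $\alpha$. In Section 3 and Appendices A and B all constants are absolute. We set
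$$\Lambda=2\lceil\log(nk)\rceil,\qquad I=\lceil\log(2\Lambda k)\rceil.$$

## 3 SPANNING TREES WITH RANKED SITES

Suppose that the sites are ranked from fast to slow. An edge with about $2^i$ substitutions should be cheap if they fall among the first $2^i$ sites. Each later site should incur a penalty logarithmic in its rank.

A *ranking* is a bijection $\sigma:K\to[k']$, and the *block* of a site is $\beta(s)=\lfloor\log\sigma(s)\rfloor$. A *profile* is a sequence $\lambda_0,\dots,\lambda_I$ of integers in $[1,\Lambda]$ with $|\lambda_{i+1}-\lambda_i|\le1$. Profiles will account for the tails of the gamma distribution.

**Definition 2 (Score)** *Given $\sigma$ and $\lambda$, define for $0\le i\le I$*
$$D_i(e)=\sum_{s\in A(e)}\big(\lambda_i+(\beta(s)-i)_+\big).$$
*The level $\ell(e)$ is the least $i$ with $D_i(e)\le2^i$. The score of a spanning tree $\tau$ on $[n]$ is*
$$Z(\tau,\sigma,\lambda)=\sum_{e\in\tau}2^{\ell(e)}.$$

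Each $D_i$ is a weighted Hamming metric with $d\le D_i\le2\Lambda d$. In particular $\ell(e)$ exists, and $d(e)\le2^{\ell(e)}$.

A minimum spanning tree for the Hamming distance can have a poor score. Take $q$ private sites and $p=\lceil\log q\rceil$ shared sites. Consider all binary sequences with a single one among the shared sites and at most one among the private sites. Every minimum spanning tree contains the $pq$ pairs at distance one, so its score is $\Omega(pq\log q)$ under every ranking. A tree that changes each private site only once achieves $O(pq\log p)$ with $\lambda\equiv1$. The ratio is $\Omega(\log n/\log\log n)$.

### 3.1 Tree construction algorithm

A small random sample of edges of the optimal tree would reveal the sites that deserve a low rank. Guessing an edge outright costs a factor $n^2$ in running time, so we could afford only a constant number of them. That is too few. We instead guess a moderately larger superset of $A(e)$, which is much cheaper.

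**Step 1.** At each distance scale, Algorithm 1 assigns *hubs* to the sequences so that any two close sequences $u,v$ share a hub $y$. Then $A(u,v)\subseteq A(u,y)\cup A(v,y)$. If hubs may be $J$ times farther away, $n^{1/J}$ hubs per sequence suffice on average. This is the region-growing construction of Awerbuch (1985) and Awerbuch and Peleg (1990).

**Step 2.** Algorithm 2 samples sequence–hub pairs and uses the resulting sets of sites to grow a forest, one scale at a time. Larger samples use larger values of $J$. As a result, the probability that all guesses succeed remains inverse polynomial. The sample sizes are
$$M_j=4^j\ \text{ if }8^j<\Lambda,\qquad M_j=4\Lambda^2\,4^j\ \text{ otherwise.}$$

---
**Algorithm 1** Hub pairs

**Require:** $N\subseteq[n]$, radius $R$, integer $J\ge1$

1. Set $B\leftarrow\emptyset$ and $N'\leftarrow N$.
2. While $N'\ne\emptyset$:
   - Pick $y\in N'$ and write $N'_h=\{u\in N':d(u,y)\le hR\}$.
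   - Find the least integer $h\ge0$ with $|N'_{h+1}|\le n^{1/J}|N'_h|$.
   - Add $(u,y)$ to $B$ for all $u\in N'_{h+1}$, then remove $N'_h$ from $N'$.
3. **Return** $B$.

---
**Algorithm 2** Tree and ranking

**Require:** alignment, profile $\lambda$

1. Set $F\leftarrow\emptyset$.
2. For each stage $i=0,\dots,I$, with $m=2^i$:
   - Let $N\subseteq[n]$ be a maximal set whose pairwise distances exceed $m/(2\Lambda)$.
   - For $j=1,\dots,\Lambda$, let $B_j$ be the output of Algorithm 1 on $(N,6m,8^j)$.
   - Run $(nk)^{C_0}$ independent trials, where $C_0$ is a large absolute constant. A trial draws, for each $j$, $M_j$ independent uniform pairs $(u,y)\in B_j$, and lets $U_j$ be the union of their sets $A(u,y)$. It defines the graph on $[n]$
   $$E(U)=\Big\{e:\ \lambda_id(e)+\sum_{j=1}^{\Lambda}|A(e)\setminus U_j|\le56m\Big\}.$$
   - Keep the trial for which $F\cup E(U)$ has the fewest components. Record $U_{i,j}\leftarrow U_j$ and extend $F$ to a spanning forest of $F\cup E(U)$.
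3. Let $\sigma$ rank $K$ by increasing $\operatorname{key}(s)=\min\{i+17j:s\in U_{i,j}\}$, where $\min\emptyset=\infty$.
4. **Return** $(F,\sigma)$.

---

### 3.2 Analysis

**Theorem 1** *For every alignment and profile $\lambda$, Algorithm 2 runs in time polynomial in $nk$ and returns a spanning tree $F$ and a ranking $\sigma$. With probability at least $1-2^{-nk}$,*
$$Z(F,\sigma,\lambda)\le C\min_{\tau^*,\sigma^*}Z(\tau^*,\sigma^*,\lambda),$$
*where $C$ is an absolute constant.*

The proof is in Appendices A and B. Its main step, Lemma 5, compares the number of components after each stage with the number left by the optimal tree at the same scale.

## 4 MAXIMUM LIKELIHOOD WITH VARIABLE RATES

For a profile $\lambda$, let $H(\lambda)=\sum_{i=0}^I2^{-\lambda_i}$. Also let
$$V_0=k'\big(1+\ln(k/k')\big).$$
The next two lemmas, proved in Appendices C and D, show that the score captures the likelihood.

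**Lemma 1** *Let $V=\operatorname{cost}(\mathcal T,\nu)$ be finite.*

*i) $V_0\lesssim V$, and there are $\tau,\sigma$ with $Z(\tau,\sigma,\mathbf 1)\lesssim V$.*

*ii) If $\nu=\Gamma_{\alpha'}$ for some $\alpha'\ge\alpha$, there are $\tau,\sigma,\lambda$ with $Z(\tau,\sigma,\lambda)+kH(\lambda)\lesssim V$.*

**Lemma 2** *Given $\tau,\sigma,\lambda$, one can compute in polynomial time edge lengths on $\tau$ and a finitely supported distribution $\nu$ such that the resulting phylogeny $\mathcal T$ satisfies*

*i) $\operatorname{cost}(\mathcal T,\nu)\lesssim Z(\tau,\sigma,\lambda)+V_0$,*

*ii) $\operatorname{cost}(\mathcal T,\Gamma_\alpha)\lesssim Z(\tau,\sigma,\lambda)+kH(\lambda)$.*

### 4.1 Gamma-distributed rates

There are only polynomially many profiles, so we can run Algorithm 2 on each. This gives our main result. The proofs for the rest of this section are in Appendix E.

**Theorem 2** *Fix $Q$ and $\alpha>0$. There are a constant $C$ and a randomized polynomial-time algorithm that, on every alignment and with probability at least $1-2^{-nk}$, returns a phylogeny $\mathcal T$ with*
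$$\operatorname{cost}(\mathcal T,\Gamma_\alpha)\le C\inf_{\mathcal T^*,\ \alpha'\ge\alpha}\operatorname{cost}(\mathcal T^*,\Gamma_{\alpha'}).$$

The theorem covers both a fixed shape and a shape that is optimized subject to a fixed positive lower bound. The algorithm never has to evaluate the integral in Definition 1.

### 4.2 Invariant sites and nonparametric rates

One may also fit a proportion of sites with rate zero (Gu et al., 1995), or fit the whole rate distribution.

**Theorem 3** *Fix $Q$, and let $\mathcal N$ be either of the following families:*

*i) all $p\delta_0+(1-p)\Gamma_{\alpha'}$ with $p\in[0,1]$ and $\alpha'\ge\alpha$, for a fixed $\alpha>0$,*

*ii) all distributions on $[0,\infty)$.*

*There is a randomized polynomial-time algorithm that, with probability at least $1-2^{-nk}$, returns $\mathcal T$ and $\nu\in\mathcal N$ with*
$$\operatorname{cost}(\mathcal T,\nu)\lesssim\inf_{\mathcal T^*,\ \nu^*\in\mathcal N}\operatorname{cost}(\mathcal T^*,\nu^*).$$

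### 4.3 Hardness of approximation

The padding argument of Tuffley and Steel (1997) and Roch (2006) extends to gamma rates. Hence only the value of the constant in Theorem 2 remains to be determined.

**Theorem 4** *There is $\varepsilon>0$ such that, for every fixed $Q$ and $\alpha$, no polynomial-time algorithm finds a phylogeny within a factor $1+\varepsilon$ of $\inf_{\mathcal T}\operatorname{cost}(\mathcal T,\Gamma_\alpha)$ unless P = NP.*

## 5 OTHER RELATED WORK

The closest approximation results concern *ancestral* maximum likelihood, which maximizes over the hidden states instead of summing over them. Alon et al. (2010) formulate it as a Steiner tree problem and obtain a ratio of $16/9$. Hauptmann and Lamp (2008) improve this to $1+\frac{\ln3}{2}+\varepsilon$. Foroughmand-Araabi and Goliaei (2026) give an approximation scheme for the likelihood of the two-state model on a given tree. In our setting the tree is unknown, and both the hidden states and the rates are integrated out.

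Guessing a small sample from an unknown optimal solution is a standard technique in clustering (Kumar et al., 2010; Ackermann et al., 2010). There the sample has constant size. Ours grows with the input, and the hub pairs keep the guess affordable. Expressing the weight of a spanning tree through component counts of threshold graphs is also standard (Chazelle et al., 2005).

## 6 CONCLUSION

The optimal negative log-likelihood of a phylogeny can be approximated within a constant factor under gamma-distributed and under unrestricted rates, with no assumption on the alignment. The guarantee concerns the objective value and does not assert recovery of a true topology. The constants and the polynomial running time are large, and we have not optimized them. We leave open the case in which the gamma shape may tend to zero, and the case of a fixed number of rate categories with unrestricted rates.

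# A ANALYSIS OF ALGORITHM 1

**Lemma 3** *The output $B$ of Algorithm 1 has $|B|\le n^{1/J}|N|$, and $d(u,y)\le JR$ for all $(u,y)\in B$. If $u,v\in N$ and $d(u,v)\le R$, then some $y$ satisfies $(u,y),(v,y)\in B$.*

**Proof** If the stopping condition failed for $h=0,\dots,J-1$, we would have $|N'_J|>n$. Hence $h+1\le J$, which gives the distance bound. Each iteration adds at most $n^{1/J}$ pairs per removed point, which gives the size bound. In the first iteration that removes $u$ or $v$, both are still in $N'$ and one of them is in $N'_h$. Both are therefore in $N'_{h+1}$. ∎

# B ANALYSIS OF ALGORITHM 2

## B.1 Levels

**Lemma 4** *Fix a ranking and a profile.*

*i) If $\ell(e)\le i\le I$, then $D_i(e)\le2^i$.*

*ii) If $d(e)\le C2^i$ for an absolute constant $C$, then $2^{\ell(e)}\lesssim2^i+D_i(e)$.*

**Proof** Since $\lambda_{i+1}\le\lambda_i+1$, we have $D_{i+1}\le D_i+d\le2D_i$. This proves i). It also gives $D_{i+h}(e)\le D_i(e)+hC2^i$. Choose $h_0$ so that $2^h\ge2Ch$ for all $h\ge h_0$, and take the least $h\ge h_0$ with $2^{i+h}\ge2D_i(e)$. Either $i+h>I$ or $D_{i+h}(e)\le2^{i+h}$. In both cases $\ell(e)\le i+h$. ∎

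## B.2 Progress in one stage

Fix an optimal pair $(\tau^*,\sigma^*)$, with score $Z^*$, blocks $\beta^*$ and metrics $D_i^*$. Let $q_i$ be the number of edges of $\tau^*$ whose level exceeds $i$. Let $p_i+1$ be the number of components of $F$ after stage $i$, with $p_{-1}=n-1$.

**Lemma 5** *Conditionally on the earlier stages, with probability at least $1-2^{-nk}/(I+1)$,*
$$p_i\le q_i+\frac{p_{i-1}}4+\frac{4Z^*}{\Lambda2^i}.$$

**Proof** Write $m=2^i$ and $c_U(e)=\lambda_id(e)+\sum_j|A(e)\setminus U_j|$. Note that $c_U\le2\Lambda d$ for every $U$.

*A target forest of bounded degree.* Let $\bar u$ be a point of $N$ nearest to $u$. By maximality $d(u,\bar u)\le m/(2\Lambda)$. Hence $D^*_i(u,\bar u)\le m$, and $\{u,\bar u\}\in E(U)$ in every trial.

By Lemma 4, each edge $\{u,v\}$ of $\tau^*$ with level at most $i$ satisfies $D_i^*(\bar u,\bar v)\le3m$. So the graph on $N$ that joins the pairs with $D^*_i\le3m$ has at most $q_i+1$ components. Take a rooted spanning forest of this graph. At every vertex, keep only the edge to its first child, and join consecutive children to each other. The resulting forest $F^*$ has the same components and maximum degree three. Its edges satisfy $d\le D_i^*\le6m$.

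Let $F'$ consist of the current forest $F$ and all edges $\{u,\bar u\}$. Choose a minimal $E^*\subseteq F^*$ such that $F'\cup E^*$ has the same components as $F'\cup F^*$. Then $|E^*|\le p_{i-1}$. Since the algorithm keeps its best trial, every trial $U$ satisfies
$$p_i\le q_i+|E^*\setminus E(U)|.\tag{1}$$

If $E^*$ is empty we are done, so assume $|N|\ge2$. Doubling $\tau^*$ gives a tour through $N$ of Hamming length at most $2Z^*$. Thus $|N|\,m/(2\Lambda)\le2Z^*$. If $|E^*|\le|N|/\Lambda^2$, then $|E^*|\le4Z^*/(\Lambda m)$ and (1) proves the lemma. From now on assume $|E^*|>|N|/\Lambda^2$.

*An ideal trial.* For each $j$ and each edge of $E^*$, fix a common hub of its endpoints in $B_j$, using Lemma 3. Define a distribution $\mu_j$ on $B_j$ as follows. Choose a uniform edge of $E^*$ and a uniform endpoint $u$, and output $(u,y)$, where $y$ is the hub of that edge. Degrees are at most three, so
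$$\mu_j(u,y)\le\frac3{2|E^*|}\le\frac{\Delta_j}{|B_j|},\qquad\Delta_j=2\Lambda^2n^{8^{-j}}.\tag{2}$$
Call $j$ *low* if $8^j<\Lambda$. An *ideal* trial draws its pairs from $\mu_j$ for low $j$, and uniformly from $B_j$ for all other $j$.

Let $f_s$ be the fraction of edges $e\in E^*$ with $s\in A(e)$. Since $A(u,v)\subseteq A(u,y)\cup A(v,y)$, a draw from $\mu_j$ covers $s$ with probability at least $f_s/2$. If $j$ is not low, then $\Delta_j\le4\Lambda^2$, so by (2) a uniform draw covers $s$ with probability at least $f_s/(8\Lambda^2)$. In an ideal trial we therefore have, for every $j$,
$$f_s\Pr[s\notin U_j]\le f_s\exp(-4^jf_s/2)\le4^{-j}.$$

Let $S_j=\{s\in K:\beta^*(s)<i+j\}$, so that $|S_j|\le2^jm$. A variable site lies outside $S_j$ for exactly $(\beta^*(s)-i)_+$ values of $j\ge1$. Hence
$$c_U(e)\le D_i^*(e)+\sum_j|(A(e)\cap S_j)\setminus U_j|.$$
Averaging over $e\in E^*$ gives
$$\mathbb E\Big[\frac1{|E^*|}\sum_{e\in E^*}c_U(e)\Big]\le6m+\sum_j|S_j|\,4^{-j}\le7m.$$
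By Markov's inequality, the expected fraction of $E^*$ outside $E(U)$ is at most $1/8$. Call a trial *successful* if this fraction is at most $1/4$. An ideal trial is successful with probability at least $1/2$.

*An actual trial.* By (2), the probability of any outcome in an actual trial is at least $\prod_{j\text{ low}}\Delta_j^{-4^j}$ times its probability in an ideal trial. Moreover,
$$\sum_{j\text{ low}}4^j\ln\Delta_j\le\ln n\sum_{j\ge1}2^{-j}+2\Lambda^{2/3}\ln(2\Lambda^2)\lesssim\log(nk).$$
An actual trial is thus successful with probability at least $(nk)^{-O(1)}$. For large enough $C_0$, some trial is successful with the stated probability. Then (1) gives $p_i\le q_i+p_{i-1}/4$. ∎

## B.3 Proof of Theorem 1

All sample sizes are polynomial in $nk$, and so is the running time. At stage $I$ every pair has $c_U\le2\Lambda k\le2^I$, so the output is a spanning tree.

Suppose that the conclusion of Lemma 5 holds at every stage, and let $Y=\sum_{i=0}^I2^ip_{i-1}$. We have $\sum_i2^iq_i\le Z^*$ and $n-1\le Z^*$. Therefore
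$$Y=n-1+2\sum_{i=0}^{I-1}2^ip_i\le3Z^*+\frac Y2+\frac{8IZ^*}{\Lambda}.$$
Since $I\lesssim\Lambda$, it follows that $Y\lesssim Z^*$.

It remains to show that the single ranking $\sigma$ serves all stages. We have $M_j\le4\cdot2^{8j}$, so Lemma 3 gives
$$|U_{i,j}|\le M_j\cdot8^j\cdot6\cdot2^i\le2^{i+16j}.$$
The number of sites with key at most $y$ is then at most
$$\sum_{j\ge1}\ \sum_{0\le i\le y-17j}2^{i+16j}<2^{y+1}.$$
Thus $\beta(s)\le\operatorname{key}(s)$.

Fix $i$ and $s\in K$, and let $a$ be the number of indices $j$ with $s\notin U_{i,j}$. Either $s\in U_{i,j}$ for some $j\le a+1$, or $a=\Lambda\ge\beta(s)$. In both cases $(\beta(s)-i)_+\le17(a+1)$. An edge $e$ added at stage $i$ consequently satisfies
$$d(e)\le D_i(e)\le18\,c_U(e)\le18\cdot56\cdot2^i.$$
By Lemma 4, $2^{\ell(e)}\lesssim2^i$. At most $p_{i-1}$ edges are added at stage $i$, so $Z(F,\sigma,\lambda)\lesssim Y\lesssim Z^*$. ∎

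# C FROM LIKELIHOOD TO SCORE

## C.1 Removing the hidden vertices

For $z\ge0$ define
$$g(z,0)=\min(1,z),\qquad g(z,1)=\min(1,z)+\ln(1+1/z).$$
Note that $g(z,1)\ge1$. For all states $a,b$,
$$g(z,\mathbf 1[a\ne b])\lesssim-\ln e^{zQ}(a,b)\lesssim g(z,\mathbf 1[a\ne b]).\tag{3}$$
Indeed, both functions are positive and continuous on $(0,\infty)$, and their ratio has positive finite limits at $0$ and at $\infty$. At $z=0$ they are both zero or both infinite.

For a spanning tree $\tau$ on $[n]$ with lengths $t_e$, put
$$G_s(\rho)=\sum_{e\in\tau}g(\rho t_e,\mathbf 1[s\in A(e)]).$$
If $\tau$ itself is used as the phylogeny, then (3) gives
$$-\ln P_\rho(x^s)\lesssim G_s(\rho).\tag{4}$$
The converse below bounds the likelihood through edge-disjoint paths, an idea that goes back at least to Tuffley and Steel (1997).

**Lemma 6** *For every phylogeny $\mathcal T$ there is a spanning path $\tau$ on $[n]$, with lengths given by the distances in $\mathcal T$, such that $G_s(\rho)\lesssim-\ln P_\rho(x^s)$ for all $s$ and $\rho$.*

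**Proof** Draw $\mathcal T$ in the plane, and consider the $n$ tree paths between cyclically consecutive leaves. They can be coloured with three colours so that paths sharing an edge have different colours. This is clear for $n=2$. For larger $n$, collapse two sibling leaves into one and use induction, noting that the path between the siblings shares edges with only two other paths.

Fix a colour and a rate. Realize the transition on each edge by an independent random map $\Sigma\to\Sigma$. First reveal the maps on the edges that belong to no path of this colour. Then reveal the paths of this colour in order of increasing depth of their top vertices. When a path is reached, the state $a$ at its top is already determined and its own maps are still fresh.

Let this path have ends $u,v$, at distances $t',t''$ from its top. The conditional probability that its ends show $y_u,y_v$ is $e^{\rho t'Q}(a,y_u)\,e^{\rho t''Q}(a,y_v)$. By (3), the negative logarithm of this probability is at least a constant times
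$$g(\rho t',\mathbf 1[a\ne y_u])+g(\rho t'',\mathbf 1[a\ne y_v])\ge g\big(\rho(t'+t''),\mathbf 1[y_u\ne y_v]\big).$$
The right side does not depend on $a$. Its sum over one colour is therefore $\lesssim-\ln P_\rho(y)$. Add the three colours, and drop one pair of leaves to turn the cycle into a path. ∎

## C.2 Proof of Lemma 1 i)

Take $\tau$ from Lemma 6 and let $L$ be its total length. Then $P_\rho(x^s)\le e^{-cG_s(\rho)}$ for a constant $c\in(0,1]$. Put $h(\rho)=\min(1,\rho L)$ and $\bar h=\int h\,d\nu$.

Every site has $G_s\ge h$, and $e^{-ch}\le1-ch/2$. Hence
$$-\ln\int P_\rho(x^s)\,d\nu\ge c\bar h/2\quad\text{for every site } s.\tag{5}$$
A variable site also has $G_s\ge\ln(1/h)$. By Jensen's inequality, applied to the mixture as in Lucic et al. (2016, Lemma 3), it costs at least $-\ln\int h^c\,d\nu\ge c\ln(1/\bar h)$. Thus
$$V\gtrsim k\bar h+k'\ln(1/\bar h)\ge V_0\ge k'\ge1.$$

Next, let $\rho_1,\dots,\rho_k$ be independent with law $\nu$. Then
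$$e^{-V}=\mathbb E\prod_sP_{\rho_s}(x^s).\tag{6}$$
Fix any realization for which the product is at least $e^{-V}/2$. For $e\in\tau$ define
$$X_e=\sum_{s=1}^k\min(1,\rho_st_e),\qquad Y_e=\sum_{s\in A(e)}\ln\Big(1+\frac1{\rho_st_e}\Big).$$
Lemma 6 gives $\sum_e(X_e+Y_e)\lesssim V$. Also $d(e)\le X_e+Y_e$, because $g(z,1)\ge1$.

Let $\sigma$ rank $K$ by decreasing rate. For $s\in A(e)$ we have $X_e\ge\sigma(s)\min(1,\rho_st_e)$, so $\sigma(s)\le X_e\,(1+1/(\rho_st_e))$. With $i=\lfloor\log d(e)\rfloor$, this gives
$$\sum_{s\in A(e)}(\beta(s)-i)_+\le\frac{Y_e}{\ln2}+d(e)\Big(\log\frac{X_e}{2^i}\Big)_+\lesssim X_e+Y_e.\tag{7}$$
For the profile $\mathbf 1$, Lemma 4 now yields $2^{\ell(e)}\lesssim X_e+Y_e$. Summing over $e$ finishes the proof. ∎

## C.3 Proof of Lemma 1 ii)

*Choice of rates.* For $\rho\sim\Gamma_{\alpha'}$ with $\alpha'\ge\alpha$, Jensen's inequality gives $\mathbb Ee^{\alpha\rho/2}\le(\mathbb Ee^{\alpha'\rho/2})^{\alpha/\alpha'}=2^\alpha$. The Chernoff bound gives $\Pr[\rho<\theta]\le(e\theta)^\alpha$ for $\theta\le1/e$. Set $\theta=\exp(-C_1(1+V/k))$. Then
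$$\Pr\Big[\sum_{s\in K}\rho_s>C_1V\Big]\le2^{\alpha k'}e^{-\alpha C_1V/2},$$
$$\Pr[\text{more than }k/2\text{ rates are below }\theta]\le2^k(e\theta)^{\alpha k/2}.$$
Since $V\gtrsim k'\ge1$, both bounds are at most $e^{-V}/4$ for a large constant $C_1$. By (6), the realization in Appendix C.2 can be chosen to avoid both events.

Let $\rho_{(1)}\ge\dots\ge\rho_{(k')}$ be the rates of the variable sites. Put
$$b=\theta k/2,\qquad W(j)=b+\sum_{l\ge j}\rho_{(l)}.$$
For $0\le i\le\log k'$, define
$$j_i=\max(1,2^{i-1}),\qquad R_i=\rho_{(j_i)},\qquad\eta_i=\min\Big(1,\frac{2^i(R_i+\theta)}{W(j_i)}\Big).$$
We show that the $\eta_i$ are large enough to be paid for by the edges, and that their sum is small.

*The charge to an edge.* Let $i=\lfloor\log d(e)\rfloor$, $R=R_i+\theta$ and $z=\min(1,Rt_e)$. At least half of the sites in $A(e)$ have rank at least $j_i$, and hence rate at most $R$. So $d(e)\ln(1/z)\le2Y_e$.

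Whenever $\rho'\le\min(\rho_s,R)$, we have $\min(1,\rho_st_e)\ge z\rho'/R$. Apply this once with $\rho'=\theta$ to the sites of rate at least $\theta$, and once with $\rho'=\rho_s$ to the sites of rank at least $j_i$. Adding the two bounds gives $2X_e\ge zW(j_i)/R$. Hence $1/\eta_i\le z^{-1}\max(1,2X_e/2^i)$, and
$$d(e)\ln(1/\eta_i)\le2Y_e+4X_e.\tag{8}$$

*The sum of the $\eta_i$.* There are at least $2^{i-2}$ integers $j\in(j_i/2,j_i]$. Each satisfies $\rho_{(j)}\ge R_i$ and $W(j)\le W(j_i)+2^i\rho_{(j)}$. Therefore
$$\frac{\rho_{(j)}}{W(j)}\ge\frac{R_i}{W(j_i)+2^iR_i}\ge2^{-i-1}\min\Big(1,\frac{2^iR_i}{W(j_i)}\Big).$$
Each $j$ occurs for at most two values of $i$, and $\rho_{(j)}/W(j)\le\ln\big(W(j)/W(j+1)\big)$. The sum telescopes, so
$$\sum_i\eta_i\le\sum_i\frac{2^i\theta}{b}+16\ln\frac{W(1)}b\le\frac{4k'}k+16\ln\Big(1+\frac{2C_1V}{k}e^{C_1}e^{C_1V/k}\Big)\lesssim\frac Vk.\tag{9}$$
The last step uses $\ln(1+xe^y)\le x+y$ for $x,y\ge0$.

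*The profile.* For $0\le i\le I$, set
$$\lambda_i=\min\Big(\Lambda,\ \min_{0\le j\le\log k'}\big(1+\lceil\log(1/\eta_j)\rceil+|i-j|\big)\Big).$$
This is a profile. It satisfies $H(\lambda)\le(I+1)2^{-\Lambda}+\frac32\sum_j\eta_j$, so $kH(\lambda)\lesssim1+V\lesssim V$ by (9). By (7) and (8), $D_i(e)\lesssim X_e+Y_e$ for $i=\lfloor\log d(e)\rfloor$. Lemma 4 then gives $Z(\tau,\sigma,\lambda)\lesssim V$. ∎

# D FROM SCORE TO LIKELIHOOD

**Proof of Lemma 2** Write $Z=Z(\tau,\sigma,\lambda)$ and $H=H(\lambda)$. Every variable site changes on some edge of $\tau$, so $k'\le\sum_ed(e)\le Z$. Define $w_i=\prod_{j<i}(1-2^{-\lambda_j})$. Then
$$2^{-\lambda_j}w_j=w_j-w_{j+1},\qquad w_j/2\le w_{j+1}\le w_j,\qquad e^{-2H}\le w_j\le1.$$
For an edge $e$ of level $i$ and a site $s\in K$ in block $j$, set
$$t_e=\frac{2^i}{kw_i},\qquad\rho_s=k\,2^{-j-\lambda_j}w_j.$$

Fix an edge $e$ of level $i$. Block $j$ has at most $2^j$ sites, so
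$$\sum_{s\in K}\min(1,\rho_st_e)\le2^i+t_e\,k\sum_{j\ge i}2^{-\lambda_j}w_j\le2^{i+1}.$$
For $s$ in block $j$, the inequality $\lambda_j\le\lambda_i+|j-i|$ gives
$$\frac1{\rho_st_e}=2^{j-i+\lambda_j}\frac{w_i}{w_j}\le2^{\lambda_i+3(j-i)_+}.$$
Hence $\sum_{s\in A(e)}\ln(1+1/(\rho_st_e))\lesssim D_i(e)\le2^i$. Summing over the edges,
$$\sum_{s\in K}G_s(\rho_s)\lesssim Z.\tag{10}$$

i) Put $\rho_s=0$ for the constant sites, and let $\nu$ be the empirical distribution of $\rho_1,\dots,\rho_k$. The constant sites cost at most $(k-k')\ln\frac{k}{k-k'}\le k'$ in total. Let $n_j\le2^j$ be the size of block $j$. By (4) and (10), the variable sites cost at most $O(Z)$ plus
$$\sum_jn_j\ln\frac k{n_j}\le k'\ln\frac k{k'}+\sum_{0\le j\le\log k'}\sqrt{2^jk'}\lesssim V_0.$$

ii) For a variable site, restrict the integral to $[\rho_s,2\rho_s]$. On this interval $G_s(\rho)\le2G_s(\rho_s)$. The interval has gamma measure $\gtrsim\rho_s^\alpha e^{-2\alpha\rho_s}$. By (4), the site therefore costs
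$$\lesssim G_s(\rho_s)+1+\rho_s+\ln(1+1/\rho_s).$$
The first two terms sum to $O(Z)$, and $\sum_{s\in K}\rho_s\le kH$. For the last term, choose an edge $e$ with $s\in A(e)$. Then
$$\ln\Big(1+\frac1{\rho_s}\Big)\le\ln\Big(1+\frac1{\rho_st_e}\Big)+\ln(1+t_e)\le G_s(\rho_s)+2H+\frac{2^{\ell(e)}}k.$$
Each edge is chosen at most $k$ times, so these terms sum to $O(Z+kH)$.

A constant site has $P_\rho(x^s)\ge e^{-C\rho L}$ by (4), where $L=\sum_et_e\le e^{2H}Z/k$. The Laplace transform of $\Gamma_\alpha$ bounds its cost by
$$\alpha\ln(1+CL/\alpha)\le2\alpha H+CZ/k.$$
There are at most $k$ such sites, which completes the proof. ∎

# E PROOFS OF THE MAIN THEOREMS

## E.1 Proof of Theorem 2

There are at most $\Lambda3^I=(nk)^{O(1)}$ profiles. Run Algorithm 2 on each, keep the output that minimizes $Z+kH$, and apply Lemma 2 ii). By Lemma 1 ii), the minimum of $Z+kH$ over all triples $(\tau,\sigma,\lambda)$ is at most a constant times the infimum in the theorem. Theorem 1, applied to the profile of a minimizing triple, completes the proof. ∎

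## E.2 Proof of Theorem 3

i) Delete the constant sites, apply Theorem 2, and return its phylogeny with shape $\alpha$ and $p=1-k'/k$. The cost on the full alignment exceeds the gamma cost on the variable sites by at most $V_0$.

Now consider a competitor of cost $V$. A variable column has probability zero at rate zero, so the competitor's gamma cost on the variable sites is at most $V$. Also $V_0\lesssim V$ by Lemma 1 i). The returned solution therefore costs $O(V)$.

ii) Run Algorithm 2 with $\lambda=\mathbf 1$ and apply Lemma 2 i). The guarantee follows from Theorem 1 and Lemma 1 i). ∎

## E.3 Proof of Theorem 4

The parsimony score $\operatorname{par}(\mathcal T)$ is the least total number of state changes on the edges, over all assignments of sequences to the internal vertices. For some $\varepsilon_0>0$, no polynomial-time algorithm finds a tree whose score on binary sequences is within $1+\varepsilon_0$ of the minimum, unless P = NP (Wareham, 1993; Roch, 2006, Proposition 2).

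Take an instance with distinct sequences, written in two letters of $\Sigma$. Allowing further letters at internal vertices does not lower the score. The optimum satisfies $\max(k',n-1)\le\operatorname{par}^*\le nk$. Append $k_0=(nk)^a$ constant columns, where $a$ is a large fixed integer. We may assume that $nk$ is large.

Give every edge of a most parsimonious tree the length $1/k_0$. Restricting the rate to $[1,2]$ shows that a variable site with $l$ changes costs at most $l\,(\ln k_0+O(1))$. The constant sites cost $O(n)$ in total. The optimal cost is therefore at most $\operatorname{par}^*(\ln k_0+O(1))$.

Conversely, let $\mathcal T$ have at most twice the optimal cost, and let $L$ be its total length. The path of Lemma 6 has length at least $L$, so by (5) every site costs $\gtrsim\min(1,L)$. Hence $L\lesssim nk\ln k_0/k_0$.

Given $\rho$, the number of substitutions on $\mathcal T$ is dominated by a Poisson variable with mean $C\rho L$. A column that needs $l$ changes thus has probability at most
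$$\frac{(CL)^l\,\mathbb E\rho^l}{l!}\le\big(CL\max(1,1/\alpha)\big)^l.$$
It follows that $\operatorname{cost}(\mathcal T,\Gamma_\alpha)\ge\operatorname{par}(\mathcal T)(1-2/a)\ln k_0$. A $(1+\varepsilon)$-approximation of the cost would then give
$$\operatorname{par}(\mathcal T)\le\frac{(1+\varepsilon)(1+o(1))}{1-2/a}\operatorname{par}^*.$$
For $\varepsilon=\min(1,\varepsilon_0/2)$ and large $a$, this factor is below $1+\varepsilon_0$. ∎
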